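# Coherent Decision Feedback Equalization and the Quantum Capacity Region of Low-Loss Passive Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops a quantum decision feedback equalizer for passive linear channels with dispersion, crosstalk and an environment in thermal equilibrium. A physically realizable linear filter presents each symbol to a decoder as the output of a memoryless loss channel. In place of a decision, the decoder returns one half of a two-mode squeezed state, which the filter uses to cancel interference and part of the quantum noise. Suppose the environment is in the vacuum state, the loss is nondegenerate, the transmissivity exceeds 1/2 at all frequencies and in all directions, and the input energy is unconstrained. We prove that the equalizer then attains the whole quantum capacity region for independent senders, and we give this region in closed form. The same holds with thermal noise whenever the Holevo–Werner rate at the worst transmissivity is positive and equals the memoryless capacity. Unlike its classical counterpart, the equalizer can exceed the matched filter bound, by an arbitrarily large amount.

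## 1 Introduction

The purpose of this paper is to show that a low-loss passive quantum channel can be equalized without sacrificing its unconstrained quantum capacity.

Ugrinovskii and James [1] formulated coherent equalization as the minimization of a mean-square error over physically realizable passive filters; see [2,3,4] for later designs. They found that at low noise the best such filter for a static channel can only correct the phase. At high noise, good filters may block parts of the signal that still carry information. They therefore posed the problem of relating the mean-square accuracy of coherent equalizers to their information accuracy.

In classical communications, decision feedback reconciles these two objectives. It reduces a dispersive Gaussian channel to a memoryless one, and the logarithm of its least mean-square error determines the capacity [5,6,7]. The classical construction copies each decoded symbol and subtracts its effect from later observations. A quantum symbol cannot be copied, and the noise to be predicted consists partly of vacuum fluctuations.

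We overcome both obstacles for an environment in equilibrium. First, we show that the classical noise predictor becomes a physical device when past decisions are replaced by the creation operators of idler modes (Theorem 1). Second, a decoder for the memoryless channel can generate these idlers locally (Theorem 2). No shared entanglement and no return link are needed. Suitable random codes have the required property, and in vacuum so does every Gottesman–Kitaev–Preskill (GKP) code of sufficient energy whose theta series is small.

Third, we prove a converse (Theorem 3). Let $T(\theta)$ be the transmissivity matrix of a channel with $n$ independent senders. In vacuum, if $T>I/2$ and $\det(I-T)\not\equiv0$, the unconstrained quantum capacity region is

$$
\sum_{i\in S}R_i\le\frac1{2\pi}\int_0^{2\pi}\log\det\big[T(I-T)^{-1}\big]_S\,d\theta,\qquad S\subseteq\{1,\dots,n\},
$$

where $[\cdot]_S$ is a principal submatrix. The equalizer attains all of it. The receiver is active and contains a non-Gaussian decoder, so it lies outside the class studied in [1].

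The closest earlier work is the following.

- For one sender, capacities of lossy channels with memory were found by diagonalizing the channel at both ends [8,9]. Independent senders cannot do this.
- Yard, Hayden and Devetak [10] gave a multi-letter formula for quantum multiple-access channels; see also [11]. The idea that a decoder can reconstruct a purification of a decoded input comes from these papers. Our achievable rates are what their formula suggests for thermal inputs. The reduction to memoryless single-mode channels by a linear filter, and the converse, appear to be new.
- Shi and Zhuang [12] used pre-arranged two-mode squeezing to raise the efficiency of a beamsplitter noiselessly. Theorem 1 uses the same mechanism, with the entanglement supplied by decoding.

Section 2 states the problem. Section 3 constructs the equalizer and Section 4 constructs the codes. Section 5 determines the capacity region. Examples and conclusions are in Sections 6 and 7.

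**Notation.** As in [1], $a^*$ is the adjoint of an operator and $\dagger$ is the conjugate transpose. A *mode* is an annihilation operator with $[a,a^*]=1$. Logarithms are natural, and $\int$ is the average over $\theta\in[0,2\pi]$. The $L\times L$ block Toeplitz matrix with symbol $X$ is $\mathcal T_L(X)$. We write $H$ for entropy and $I(A\rangle B)=-H(A|B)$ for coherent information. The thermal state with mean photon number $b$ is $\tau_b$, and its entropy is $g(b)=(b+1)\log(b+1)-b\log b$. The maximally entangled vector of rank $K$ is $\Phi_K$. Trace distance is half the trace norm.

## 2 The equalization problem for coded quantum signals

### 2.1 A quantum communication system

Consider the passive system

$$
y=G(q)u+F(q)w,\qquad GG^\dagger+FF^\dagger=I\quad\text{for } q=e^{i\theta}. \tag{1}
$$

Here $q$ is the unit delay, $G$ and $F$ are rational without poles in $|q|\le1$, and $G$ is $n\times n$. The continuous-time channels of [1] take this form in a Laguerre basis, with $q=(s-\kappa+i\Omega)/(s+\kappa+i\Omega)$. Time then means the basis index.

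Sender $i$ controls the $i$th component of $u$. A pair (sender, time) is a *slot*. The modes of $w$, and the slots not in use, are independently in the state $\tau_b$, $b\ge0$. Define

$$
T(\theta)=G(e^{i\theta})^\dagger G(e^{i\theta}),\qquad C(\theta)=T(\theta)^{-1}-I .
$$

**Assumption 1.** $T(\theta)>0$ for all $\theta$, $\det C\not\equiv0$, and $\int C_{ii}<e^{-g(b)}$ for every $i$.

The last condition will let the equalizer start without prior decisions.

Restricting (1) to finitely many slots and outputs gives $y=\mathbf Gu+\text{noise}$, where $\mathbf G$ is a contraction. The noise is thermal, with occupation $b$ and commutator matrix $I-\mathbf G\mathbf G^\dagger$. Such channels compose by multiplying their matrices. By polar decomposition, the channel is therefore equivalent, through processing at the receiver, to the *block channel*

$$
\mathcal B(\mathbf T):\quad y=\mathbf T^{1/2}u+(I-\mathbf T)^{1/2}w,\qquad \mathbf T=\mathbf G^\dagger\mathbf G . \tag{2}
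$$

For the same reason, if $\mathbf T'\le\mathbf T$, the receiver can obtain $\mathcal B(\mathbf T')$ from $\mathcal B(\mathbf T)$.

**Lemma 1.** Let the total mean photon number of $u$ and $w$ be $E$. The outputs of $\mathcal B(\mathbf T)$ and $\mathcal B(\mathbf T')$, jointly with any reference system, are within trace distance $2E^{1/2}\|\mathbf T-\mathbf T'\|^{1/4}$.

*Proof:* Dilate (2) by
$$
U=\begin{bmatrix}\mathbf T^{1/2}&(I-\mathbf T)^{1/2}\\-(I-\mathbf T)^{1/2}&\mathbf T^{1/2}\end{bmatrix},
$$
and define $U'$ likewise. Then $\|U-U'\|\le2\|\mathbf T-\mathbf T'\|^{1/2}$. On the $k$-photon subspace, $\|U^{\otimes k}-U'^{\otimes k}\|^2\le 2k\|U-U'\|$. Average over $k$ in a purification of the input. $\square$

### 2.2 The memoryless channel

Let $\mathcal L_{\eta,b}$ be the channel
$$
\hat u=\sqrt\eta\,u+\sqrt{1-\eta}\,v,\qquad v\text{ in the state }\tau_b. \tag{3}
$$
For $N>0$, put $\epsilon=1/(N+1)$ and $\lambda=\sqrt{1-\epsilon}$. The two-mode squeezed vector $|\lambda\rangle=\sqrt\epsilon\sum_k\lambda^k|k,k\rangle$ of $u$ and an *idler* $r$ purifies $\tau_N$. Let $I_N(\eta,b)=I(r\rangle\hat u)$ for this input. By [13],

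$$
\lim_{N\to\infty}I_N(\eta,b)=I_\infty(\eta,b)\triangleq\log\frac{\eta}{1-\eta}-g(b). \tag{4}
$$

Let $Q(\eta,b)$ be the unconstrained quantum capacity of (3). The coherent information of any finite-energy input to $k$ uses is at most $kQ(\eta,b)$ [14]. Set

$$
\Delta(\eta,b)=Q(\eta,b)-I_\infty(\eta,b)\ge0 .
$$

It is known that $\Delta(\eta,0)=0$ for $\eta\ge1/2$ [15]. Also, $Q\le\max\{0,\log\frac{\eta}{(1-\eta)(1+b)}\}$ by [16]. Hence

$$
\Delta(\eta,b)\le b\log(1+1/b)<1\quad\text{if } I_\infty(\eta,b)\ge0 . \tag{5}
$$

Vanishing of $\Delta$ at sufficiently low positive noise was recently established in [17]. Our proofs do not depend on that result.

### 2.3 The formal problem statement

In a code of length $L$, sender $i$ prepares a state of a $K_i$-dimensional reference $A_i$ and of its slots at times $1,\dots,L$. The senders' states are independent, and their energy is unrestricted. The receiver applies any quantum operation to finitely many outputs and produces systems $\hat A_i$. The error is the trace distance from $\bigotimes_i\Phi_{K_i}$.

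The *quantum capacity region* is the closure of the set of limiting rates $R_i=\lim L^{-1}\log K_i$ of codes with $L\to\infty$ and vanishing error.

**Problem 1.** Determine this region. Decide whether it can be attained by a receiver made of linear filters and decoders for the memoryless channel (3).

## 3 The decision feedback equalizer

### 3.1 The linear filter

Consider $\mathcal B(\mathbf T)$ with $0<\mathbf T<I$, and number its slots in the order of decoding. Put $\mathbf C=\mathbf T^{-1}-I$ and

$$
z=\mathbf T^{-1/2}y=u+\xi,\qquad \xi=\mathbf C^{1/2}w. \tag{6}
$$

Fix a slot $j$. Suppose for now that every earlier input $u_l$ is in the state $|\lambda\rangle$ with an idler $r_l$ held by the receiver. A *predictor* for slot $j$ is a row $a$ with $a_j=1$ and $a_l=0$ for $l>j$. Define

$$
\tilde u_j=z_j+\sum_{l<j}a_l\,(z_l-\lambda r_l^*),\qquad
c(a)=a\mathbf Ca^\dagger+\epsilon\sum_{l<j}|a_l|^2 . \tag{7}
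$$

**Theorem 1.** For every predictor $a$ and every $0<\eta<1/(1+c(a))$, the receiver can isolate a mode
$$
\hat u_j=\sqrt\eta\,u_j+\sqrt{1-\eta}\,v_j \tag{8}
$$
using passive networks, one thermal ancilla and one two-mode squeezer. The mode $v_j$ is in the state $\tau_b$. It is built from the noise, the ancilla and the earlier pairs $(u_l,r_l)$ only.

*Proof:* The operator $s_l=(u_l-\lambda r_l^*)/\sqrt\epsilon$ satisfies $[s_l,s_l^*]=1$ and annihilates $|\lambda\rangle$. It is thus a mode in the vacuum state. By (6),
$$
e_j\triangleq\tilde u_j-u_j=a\xi+\sqrt\epsilon\sum_{l<j}a_ls_l . \tag{9}
$$
This is a linear combination of independent thermal and vacuum modes, with $[e_j,e_j^*]=c(a)$ and $\langle e_j^*e_j\rangle=b\,a\mathbf Ca^\dagger$.

Let $c'=(1-\eta)/\eta>c(a)$. Take a thermal ancilla $h_j$ of occupation $b(c'-a\mathbf Ca^\dagger)/(c'-c(a))$, and set
$$
\hat u_j=\sqrt\eta\,\big(\tilde u_j+\sqrt{c'-c(a)}\,h_j\big).
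$$
Then (8) holds with $v_j=(e_j+\sqrt{c'-c(a)}\,h_j)/\sqrt{c'}$, which is a thermal mode of occupation $b$.

In terms of the receiver's operators, $\hat u_j=\alpha y_\circ+\beta r_\circ^*$ with $\alpha,\beta\ge0$. Here $y_\circ$ is a normalized combination of $y$ and $h_j$, and $r_\circ$ is a normalized combination of idlers. Equation (8) gives $\alpha^2-\beta^2=1$. So $\hat u_j$ is an output of a two-mode squeezer acting on $y_\circ$ and $r_\circ$. $\square$

**Remark 1.** The mean-square error in the sense of [1] is
$$
\langle e_je_j^*\rangle=(1+b)\,a\mathbf Ca^\dagger+\epsilon\sum_{l<j}|a_l|^2 .
$$
Call a linear estimate from $y$ and the $r_l^*$ *zero-forcing* if it has unit gain on $u_j$ and zero gain on later inputs. Its error contains an independent term $a\xi$ for some predictor $a$. Hence, as $N\to\infty$, the predictor minimizing $a\mathbf Ca^\dagger$ gives both the least zero-forcing error and the largest transmissivity in Theorem 1.

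### 3.2 Quantum decisions

The senders actually transmit codewords, and the receiver starts with no idlers. We therefore ask the decoder to extract the message and to leave behind the state that a two-mode squeezed input would have produced.

**Definition 1.** Consider $\nu$ uses of (3). An *$N$-regenerative code* of size $K$ and error $\delta$ consists of a unit vector $\psi$ of a $K$-dimensional reference $A$ and the inputs, and an isometry $D$ from the output modes $\hat u$ to $(\hat A,\hat u,r)$, such that
$$
\big\|D(\psi\otimes\chi)-\Phi_K\otimes|\lambda\rangle^{\otimes\nu}_{ur}\otimes\chi\big\|\le\delta . \tag{10}
$$
Here $\chi$ purifies the state $\tau_b^{\otimes\nu}$ of $v$.

In (10), $\hat u$ is regarded as a subsystem of $(u,v)$ through (3). The norm does not depend on the purification $\chi$.

Take $\nu$ independent copies of $\mathcal B(\mathbf T)$, called *frames*. Codeword $j$ occupies slot $j$ of every frame, as in the classical interleaving of [7].

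**Theorem 2.** For each slot $j$, let $a^{(j)}$ be a predictor and let $\eta_j<1/(1+c(a^{(j)}))$. Let slot $j$ carry an $N$-regenerative code for $\mathcal L_{\eta_j,b}$ with error $\delta_j$. For $j=1,2,\dots$, let the receiver isolate $\hat u_j$ in every frame, apply $D_j$, and undo the isolating unitaries. Then all messages are recovered with error at most $\sum_j\delta_j$.

*Proof:* Purify the noise and all ancillas. Work in the input Hilbert space, on which the outputs $y$ are fixed operators. Define
$$
\Psi_j=\bigotimes_{l\le j}\big(\Phi_{K_l}\otimes|\lambda\rangle^{\otimes\nu}_{u_lr_l}\big)\otimes\bigotimes_{l>j}\psi_l\otimes(\text{noise and ancillas}).
$$
The actual initial vector is $\Psi_0$.

Write $\Psi_{j-1}=\psi_j\otimes\chi$. The hypothesis of Theorem 1 holds in this vector, independently in each frame. So $\chi$ purifies the state $\tau_b^{\otimes\nu}$ of $v_j$. By (8) and (10), $\|D_j\Psi_{j-1}-\Psi_j\|\le\delta_j$. The $D_j$ are isometries, so these errors add. The last vector contains $\bigotimes_j\Phi_{K_j}$ as a factor. $\square$

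**Remark 2.** By (10), flattening the Schmidt coefficients of $\psi$ moves it by at most $\delta$. The flattened vector is the image of $\Phi_K$ under an isometric encoder. Theorem 2 thus also holds for entanglement transmission, with twice the error.

### 3.3 A causal filter via spectral factorization

Let $n=1$, and let $G$ have degree $m$ and no zeros in $|q|\le1$. Let $M$ be the stable, stably invertible spectral factor
$$
|M|^2=1-\lambda^2|G|^2 .
$$
Put $\varkappa=M(0)/G(0)$ and $a(q)=\varkappa G/M=1+\sum_{l\ge1}a_lq^l$.

**Corollary 1.** For a transmission starting at time 1, define
$$
\tilde u=\frac{\varkappa}{M}\,y-\lambda\,(a-1)\,r^*, \tag{11}
$$
omitting idlers at times $\le0$. Both filters are causal and have order at most $m$. The conclusions of Theorems 1 and 2 hold at time $k$, with $c(a)$ replaced by
$$
c_k=|\varkappa|^2-\epsilon+\lambda^2\sum_{l\ge k}|a_l|^2 . \tag{12}
$$
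As $k\to\infty$ and then $N\to\infty$, $c_k\to\exp\int\log C$.

*Proof:* The functions $M$ and $G$ have a common denominator, which gives the bound on the order. With $\xi=G^{-1}Fw$, the error is
$$
e_k=(a\xi)_k+\sqrt\epsilon\sum_{1\le l<k}a_ls_{k-l}+\sum_{l\ge k}a_lu_{k-l}.
$$
The last sum involves unused slots, which are in the state $\tau_b$. So $e_k$ has the properties of (9) used in both proofs. Since $C+\epsilon=|M/G|^2$, we have $\int|a|^2(C+\epsilon)=|\varkappa|^2$, which yields $[e_k,e_k^*]=c_k$. Finally, $|\varkappa|^2=\exp\int\log(C+\epsilon)$, and monotone convergence applies. $\square$

The states of the two filters span at most $2m$ modes. With single-mode codes ($\nu=1$), the receiver works symbol by symbol and stores only these modes between symbols.

## 4 Regenerative codes

Let $E$ be the environment of (3), including the purification of $v$. Let $\varphi$ be the pure state of $(r,\hat u,E)$ produced by the input $|\lambda\rangle$. By Uhlmann's theorem, (10) can be met for any $\delta$ larger than the distance between some purifications of
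$$
\rho_{AE}\ \text{(the state produced by }\psi)\qquad\text{and}\qquad\sigma=(I/K)\otimes\varphi_E^{\otimes\nu}. \tag{13}
$$

The next lemma is the standard decoupling argument, stated with the estimates we need.

**Lemma 2.** If $0\le R<I_N(\eta,b)$, there are $N$-regenerative codes with $K=\lfloor e^{\nu R}\rfloor$, error exponentially small in $\nu$, and $O(\nu)$ photons.

*Proof:* Fix $0<t<(I_N-R)/2$. For $X\in\{r,\hat u,E\}$, let $\Pi_X$ project on the eigenvalues of $\varphi_X^{\otimes\nu}$ lying between $e^{-\nu(H(X)\pm t)}$. The eigenvalues of a Gaussian state form a product of geometric distributions. By the Chernoff bound, the vectors
$$
\varphi'=\Pi_r\varphi^{\otimes\nu},\qquad\varphi''=\Pi_r\Pi_{\hat u}\Pi_E\varphi^{\otimes\nu}
$$
are exponentially close to $\varphi^{\otimes\nu}$.

Let $d=\operatorname{rank}\Pi_r$. Since $I_N\le H(r)$, we have $K\le d$ for large $\nu$. Let $Z$ be $\sqrt{d/K}$ times a Haar-random coisometry from the range of $\Pi_r$ onto $A$. The random measurement lemma of [11] states that
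$$
\mathbb E\,\big\|Z\varphi''_{rE}Z^\dagger-(I/K)\otimes\varphi''_E\big\|_1
\le\big(K\,\operatorname{rank}\Pi_E\;\operatorname{tr}(\varphi''_{rE})^2\big)^{1/2}.
$$
Here $\operatorname{tr}(\varphi''_{rE})^2=\operatorname{tr}(\varphi''_{\hat u})^2\le e^{-\nu(H(\hat u)-t)}$. The right side is therefore at most $e^{-\nu(I_N-R-2t)/2}$.

Since $\mathbb E Z^\dagger Z=\Pi_r$, we have $\mathbb E\|ZXZ^\dagger\|_1\le\|X\|_1$ for Hermitian $X$. Hence, for some $Z$, the operator $Z\varphi'_{rE}Z^\dagger$ is exponentially close to $\sigma$. Let $\psi$ be the normalization of $Z\Pi_r|\lambda\rangle^{\otimes\nu}$, and apply (13). The inputs and idlers have equal photon numbers, which are $O(\nu)$ on the range of $\Pi_r$. $\square$

Explicit codes are regenerative too. Let $W(\alpha)$, $\alpha\in\mathbb C^\nu$, be the displacement operators. A GKP code [18] is given by a full-rank lattice $\Lambda$ contained in
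$$
\Lambda^\perp=\{\alpha:\operatorname{Im}\alpha^\dagger\beta\in\pi\mathbb Z\ \text{for all }\beta\in\Lambda\}
$$
with index $K^2$. Entangle the ideal code maximally with $A$ and apply the usual Gaussian envelope. The stabilizer expansion of the resulting vector is
$$
|\psi\rangle\langle\psi|\propto\sum_{\alpha\in\Lambda^\perp}P_\alpha\otimes\tau_N^{1/2}W(\alpha)\tau_N^{1/2}, \tag{14}
$$
where tensor powers of $\tau_N$ are implicit. The $P_\alpha$ are Pauli unitaries up to phases, $P_0=I$, and $\operatorname{tr}P_\alpha^\dagger P_\beta=0$ unless $\alpha-\beta\in\Lambda$.

**Proposition 1.** Let $b=0$ and $x=\eta N/((1-\eta)N+1)$. Suppose that $3x\le2N+1$ and
$$
\vartheta\triangleq\sum_{\alpha\in\Lambda^\perp\setminus\{0\}}e^{-x|\alpha|^2}<1 .
$$
Then (14) is an $N$-regenerative code for $\mathcal L_{\eta,0}$ with error $2\sqrt\vartheta$.

*Proof:* The characteristic function of $|\lambda\rangle$ gives
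$$
\operatorname{tr}\big[\tau_N^{1/2}W(\alpha)\tau_N^{1/2}W(\beta)\big]
=e^{-(N+\frac12)(|\alpha|^2+|\beta|^2)-2\sqrt{N(N+1)}\operatorname{Re}\alpha^\dagger\beta}.
$$
Put $N'=(1-\eta)N$ and $\mu^2=(N+1)/(N'+1)=1+x$. Comparing characteristic functions shows that the channel to the environment acts as
$$
\tau_N^{1/2}W(\alpha)\tau_N^{1/2}\mapsto e^{-x|\alpha|^2/2}\,\tau_{N'}^{1/2}W(\mu\alpha)\tau_{N'}^{1/2}.
$$
Therefore $\rho_{AE}\propto\sigma^{1/2}(I+X)\sigma^{1/2}$, where
$$
X=\sum_{\alpha\ne0}e^{-x|\alpha|^2/2}P_\alpha\otimes W(\mu\alpha).
$$
This operator is bounded, and $I+X\ge0$ because $\rho_{AE}\ge0$.

Only pairs with $\alpha-\beta\in\Lambda$ contribute to $\operatorname{tr}\sigma X^2$. Also, $(N'+\frac12)\mu^2=N+\frac12-\frac x2\ge x$. The Cauchy–Schwarz inequality gives
$$
\operatorname{tr}\sigma X^2\le\vartheta\sum_{\gamma\in\Lambda}e^{-x|\gamma|^2}\le\vartheta(1+\vartheta).
$$

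Regard $\sigma^{1/2}(I+X)^{1/2}$ and $\sigma^{1/2}$ as Hilbert–Schmidt vectors. Up to normalization, they purify the two states in (13). Their distance is at most $(\operatorname{tr}\sigma X^2)^{1/2}$, since $|\sqrt{1+t}-1|\le|t|$. Their inner product is nonnegative, so normalizing increases the distance by at most a factor $\sqrt2$. The result is less than $2\sqrt\vartheta$. $\square$

The infinite-energy limit of this theta series appears in the analysis of ordinary GKP decoding in [19]; see also [20]. Proposition 1 shows that the series also controls regeneration.

## 5 The quantum capacity region

Define
$$
f(S)=\int\log\det(C^{-1})_S-|S|\,g(b),\qquad
\mathcal P=\Big\{R\ge0:\ \sum_{i\in S}R_i\le f(S)\ \text{for all }S\Big\}.
$$

**Theorem 3.** Suppose Assumption 1 holds, and let $T(\theta)\ge\eta_0I$ for all $\theta$, with $0<\eta_0<1$.

(a) Every point of $\mathcal P$ can be approached by the decision feedback receiver of Theorem 2.

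(b) Every point of the quantum capacity region satisfies
$$
\sum_{i\in S}R_i\le f(S)+|S|\,\Delta(\eta_0,b)\quad\text{for all }S.
$$

(c) If $\Delta(\eta_0,b)=0$, the quantum capacity region equals $\mathcal P$. In particular, this holds when $b=0$ and $T\ge I/2$.

If $I_\infty(\eta_0,b)>0$, the last condition of Assumption 1 is automatic. By (5), the gap in (b) is then less than one nat per sender. Claim (c) follows from (a) and (b), which we now prove.

We use two classical results [21]. Let $X\ge0$ be a bounded symbol with $\log\det X$ integrable. Then $L^{-1}\log\det\mathcal T_L(X)\to\int\log\det X$. For scalar $X$, the infimum of $\int|a|^2X$ over polynomials with $a(0)=1$ is $\exp\int\log X$.

We also use the fact that the inverse of a compression of a positive operator is at most the compression of its inverse. This gives
$$
\mathcal T_L(T)^{-1}-I\le\mathcal T_L(C). \tag{15}
$$

### 5.1 Achievability

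*Proof of (a):* Write $[i]=\{1,\dots,i\}$ and
$$
\gamma_i=\exp\int\log\frac{\det C_{[i]}}{\det C_{[i-1]}}\le\int C_{ii}.
$$
Jacobi's identity $\det(C^{-1})_S=\det C_{S^c}/\det C$ gives
$$
f(\{i,\dots,n\})-f(\{i+1,\dots,n\})=-\log\gamma_i-g(b)>0 . \tag{16}
$$
This holds for every ordering of the senders, so $f$ is increasing. Logarithms of principal minors are submodular. Hence $\mathcal P$ is a polymatroid, and each of its points is dominated by a convex combination of the vertices (16) [22].

Fix one ordering and rates $0\le R_i<-\log\gamma_i-g(b)$. Choose $\eta_i$ and $\eta'$ such that
$$
\gamma_i<\frac{1-\eta_i}{\eta_i}<e^{-R_i-g(b)},\qquad
\max_i\int C_{ii}<\frac{1-\eta'}{\eta'}<e^{-g(b)} .
$$

Consider rows $a(\theta)=(a_1,\dots,a_i,0,\dots,0)$ of trigonometric polynomials, with $a_i$ a polynomial in $q$ and $a_i(0)=1$. Trigonometric polynomials are dense in the $L^2$ space with weight $C_{[i-1]}$. Minimizing $\int aCa^\dagger$ over the first $i-1$ entries therefore leaves $\int|a_i|^2\det C_{[i]}/\det C_{[i-1]}$. The infimum of this over $a_i$ is $\gamma_i$. For each sender, fix a row with $\int aCa^\dagger<(1-\eta_i)/\eta_i$, and let $\ell$ bound all their degrees.

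In a frame $\mathcal B(\mathcal T_L(T))$, decode sender 1 in time order, then sender 2, and so on.

- At times $\ell<k\le L-\ell$, sender $i$ uses a code of rate $R_i$ for $\mathcal L_{\eta_i,b}$. The predictor is the time shift of the chosen row.
- The remaining slots carry a code with $K=1$ for $\mathcal L_{\eta',b}$ and use no prediction. Their only purpose is to generate idlers.

Choose $N$ large enough, independently of $L$. Then (15) gives the hypothesis of Theorem 2, and (4) gives that of Lemma 2. With $\nu$ frames and $L=\nu^2$, the total error tends to zero.

To send the frames through (1), follow each by $\nu$ unused time steps. The impulse response decays exponentially. The matrix $\mathbf T$ of the whole transmission therefore differs from $\mathcal T_L(T)^{\oplus\nu}$ by an amount exponentially small in $\nu$. The mean photon number is polynomial in $\nu$, so Lemma 1 shows that the additional error vanishes. The rate of sender $i$ tends to $R_i$, since $(L-2\ell)/(L+\nu)\to1$.

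Convex combinations are obtained by using different orderings in different groups of frames. $\square$

By Remark 1, $(1+b)\gamma_i$ is the limiting least zero-forcing error of sender $i$. Thus (16) expresses every maximal vertex of $\mathcal P$ through optimal mean-square errors. In case (c), mean-square accuracy and information accuracy are optimized together as $N\to\infty$.

### 5.2 The converse

We first bound the gain from improving a single mode. The entropy splitting below is the one used for squashed entanglement in [23].

**Lemma 3.** Let $0<\eta_0\le\eta<1$. Consider a finite-energy state of a finite-dimensional system $A$, a mode $u$ and finitely many other modes $Y$. Let $B$ and $B_0$ be the outputs of $\mathcal L_{\eta,b}$ and $\mathcal L_{\eta_0,b}$ acting on $u$. Then
$$
I(A\rangle BY)-I(A\rangle B_0Y)\le I_\infty(\eta,b)-I_\infty(\eta_0,b).
$$

*Proof:* Obtain $B_0$ by mixing $B$ with a mode in the state $\tau_b$ at transmissivity $\eta_0/\eta$. Call the other output $B_1$. Let $E$ consist of the mode lost in $\mathcal L_{\eta,b}$ and the purifications of both thermal modes. The left side equals
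$$
H(B_1|B_0Y)-H(B_1|AB_0Y)\le H(B_1|B_0)+H(B_1|E)\triangleq\Gamma(\rho_u),
$$
by strong subadditivity and weak monotonicity.

The functional $\Gamma$ is concave, and it is invariant under phase rotations and displacements of $u$. Averaging over phases does not decrease it. Gaussian states maximize conditional entropy at fixed second moments [24]. Hence $\Gamma(\rho_u)\le\Gamma(\tau_N)$, where $N$ is the mean photon number of $u$.

A hotter thermal state is a mixture of displaced copies of $\tau_N$, so $\Gamma(\tau_N)$ is nondecreasing in $N$. For the input $|\lambda\rangle$, the state of $rB_0B_1E$ is pure. Therefore $\Gamma(\tau_N)=I_N(\eta,b)-I_N(\eta_0,b)$. Let $N\to\infty$. $\square$

*Proof of (b):* Take a code of length $L$ and error $\delta$. For every output window, $\mathbf G^\dagger\mathbf G\le\mathcal T_L(T)$. We may therefore give the receiver $\mathcal B(\mathbf T)$ with $\mathbf T=\mathcal T_L(T)$. Assumption 1 gives $\eta_0I\le\mathbf T<I$.

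In (6), use the index 1 for the slots of senders in $S$ and the index 2 for the rest. Write
$$
\xi_1=\mathbf C_{12}\mathbf C_{22}^{-1}\xi_2+\zeta .
$$
Then $[\zeta,\xi_2^\dagger]=0$. Both vectors are linear combinations of identical independent thermal modes, so they are independent. The commutator matrix of $\zeta$ is $\mathbf X^{-1}$, where
$$
\mathbf X=(\mathbf C^{-1})_{11}\ge\frac{\eta_0}{1-\eta_0}I .
$$
Moreover,
$$
z_1=(u_1+\zeta)+\mathbf C_{12}\mathbf C_{22}^{-1}\xi_2,\qquad z_2=u_2+\xi_2 . \tag{17}
$$

Consider a receiver holding only the modes spanned by $u_1+\zeta$. It can prepare $u_2$ and $\xi_2$ locally and form the outputs (17) with a passive network. Whatever the other senders transmit, it can thus decode the messages of $S$ as well as the original receiver.

Diagonalize $\mathbf X$. The channel $u_1\mapsto u_1+\zeta$ becomes $|S|L$ parallel channels $\mathcal L_{\eta_j,b}$, where the numbers $\eta_j/(1-\eta_j)$ are the eigenvalues of $\mathbf X$.

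Truncating the photon number changes $\delta$ arbitrarily little, so we may assume finite energy. Let $K=\prod_{i\in S}K_i$. By the quantum Fano inequality and data processing, the coherent information through the parallel channels is at least $(1-2\delta)\log K-\log2$. Apply Lemma 3 to one mode at a time, lowering every $\eta_j$ to $\eta_0$. The remaining coherent information is at most $|S|L\,Q(\eta_0,b)$. Hence
$$
(1-2\delta)\log K-\log2\le\log\det\mathbf X+|S|L\big(\Delta(\eta_0,b)-g(b)\big). \tag{18}
$$

By Jacobi's identity and (15),
$$
\det\mathbf X=\frac{\det\mathbf C_{22}}{\det\mathbf C}\le
\frac{\det\mathcal T_L(C_{S^c})\,\det\mathcal T_L(T)}{\det\mathcal T_L(I-T)} .
$$
So $\limsup L^{-1}\log\det\mathbf X\le\int\log\det(C^{-1})_S$. Divide (18) by $L$ and let $L\to\infty$, $\delta\to0$. $\square$

### 5.3 Relation to the matched filter bound

A classical equalizer cannot make a symbol clearer than an isolated pulse received through a matched filter. The same limit applies to quantum receivers that treat the other symbols as thermal noise.

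**Proposition 2.** Let all slots except one slot of sender $i$ be in independent thermal states of occupation at least $b$, with no idlers at the receiver. Then every receiver, linear or not, yields a degraded version of $\mathcal L_{\eta_{\rm mf},b}$ for that slot, where $\eta_{\rm mf}=\int T_{ii}$.

*Proof:* Each other input is a randomly displaced copy of $\tau_b$. The receiver can simulate these displacements at the output. Without them, the channel is a one-slot block channel with $\mathbf T\le\int T_{ii}$. $\square$

Let $n=1$ and $T\ge1/2$. Decision feedback approaches the transmissivity $\bar\eta$ given by
$$
\log\frac{\bar\eta}{1-\bar\eta}=\int\log\frac T{1-T}.
$$
The function $\log\frac t{1-t}$ is strictly convex on $[1/2,1)$. Hence $\bar\eta>\eta_{\rm mf}$ unless $T$ is constant. The equalized transmissivity then exceeds the fraction of a pulse's energy that reaches the receiver. The idlers make this possible by revealing part of the noise in earlier outputs.

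## 6 Examples

### 6.1 Equalization of an optical cavity system

Consider the cavity channel of [1, Section 6.2], with $b=0$ and beamsplitter transmittance $p<1/4$. Taking the cavity transfer function as $q$ gives
$$
G=pq-(1-p),\qquad F=\sqrt{p(1-p)}\,(1+q).
$$
Here $\int C=2p/(1-2p)<1$, so Assumption 1 holds. Also, $\exp\int\log C=p/(1-p)$. The filters (11) have order one, with
$$
|\varkappa|=\frac{\sqrt\epsilon+\sqrt{\epsilon+4\lambda^2p(1-p)}}{2(1-p)} .
$$
The table uses the value $p=0.16$ from [1].

| Receiver | Transmissivity | Value |
|---|---|---|
| Best passive time-invariant filter with flat overall response | $(1-2p)^2$ | 0.462 |
| Matched filter bound | $1-2p(1-p)$ | 0.731 |
| Decision feedback, $N=10$, steady state | $1/(\lvert\varkappa\rvert^2+\lambda^2)$ | 0.764 |
| Decision feedback, $N\to\infty$ | $1-p$ | 0.840 |

The achievable rate is $\log_2\frac{1-p}{p}\approx2.39$ qubits per mode, against $1.44$ at the matched filter bound. For $p\le(2-\sqrt2)/4\approx0.146$ we have $T\ge1/2$, and this formula is exactly the capacity.

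### 6.2 An unbounded gain

Let $b=0$ and $F=2^{-1/2}\big((1-q)/2\big)^m$. Let $G$ be the minimum phase polynomial spectral factor of
$$
T=1-\tfrac12\sin^{2m}(\theta/2).
$$
By Theorem 3, decision feedback attains the capacity
$$
\int\log T+(2m+1)\log2\ \ge\ 2m\log2 .
$$
On the other hand,
$$
1-\eta_{\rm mf}=\tfrac12\binom{2m}{m}4^{-m}\ge\frac1{4\sqrt m}.
$$
Decision feedback thus delivers at least $2m$ qubits per mode. Any single-slot channel obtained as in Proposition 2 has capacity at most $2+\frac12\log_2m$ qubits.

## 7 Conclusions

Decision feedback has a coherent form in which a decision is an idler regenerated by the decoder. Under the conditions of Theorem 3(c), it reduces a channel with dispersion and crosstalk to memoryless channels and preserves the whole unconstrained quantum capacity region. Its limiting zero-forcing errors determine that region, so the two notions of accuracy raised in [1] agree in this setting.

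The proofs use a common occupation number for all noise modes, and the optimal rates are approached only as the photon number grows. Unequal noise temperatures, energy constraints and the exact region of high-loss channels are not treated here. The decoders come from Uhlmann's theorem, and their efficient implementation is left open.

## References

[1] V. Ugrinovskii, M. R. James. Coherent equalization of linear quantum systems. *Automatica* 164:111630, 2024.

[2] V. Ugrinovskii, M. R. James. Design of coherent passive quantum equalizers using robust control theory. arXiv:2308.15805.

[3] V. Ugrinovskii, S. Xiao. A two-disk approach to the synthesis of coherent passive equalizers for linear quantum systems. arXiv:2502.01332.

[4] R. T. Y. Thien, S. L. Vuglar, I. R. Petersen. A coherent LQG approach to quantum equalization. arXiv:2304.01413.

[5] R. Price. Nonlinearly feedback-equalized PAM vs. capacity for noisy filter channels. *Proc. IEEE ICC*, 1972.

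[6] J. M. Cioffi, G. P. Dudevoir, M. V. Eyuboglu, G. D. Forney. MMSE decision-feedback equalizers and coding. *IEEE Trans. Commun.* 43, 1995.

[7] T. Guess, M. K. Varanasi. An information-theoretic framework for deriving canonical decision-feedback receivers in Gaussian channels. *IEEE Trans. Inf. Theory* 51, 2005.

[8] C. Lupo, V. Giovannetti, S. Mancini. Capacities of lossy bosonic memory channels. *Phys. Rev. Lett.* 104:030501, 2010.

[9] F. A. Mele, G. De Palma, M. Fanizza, V. Giovannetti, L. Lami. Optical fibres with memory effects and their quantum communication capacities. arXiv:2309.17066.

[10] J. Yard, P. Hayden, I. Devetak. Capacity theorems for quantum multiple-access channels. *IEEE Trans. Inf. Theory* 54, 2008.

[11] M. Horodecki, J. Oppenheim, A. Winter. Quantum state merging and negative information. *Commun. Math. Phys.* 269, 2007.

[12] H. Shi, Q. Zhuang. Overcoming the fundamental limit of quantum transduction via intraband entanglement. arXiv:2404.09441.

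[13] A. S. Holevo, R. F. Werner. Evaluating capacities of bosonic Gaussian channels. *Phys. Rev. A* 63:032312, 2001.

[14] M. M. Wilde, H. Qi. Energy-constrained private and quantum capacities of quantum channels. *IEEE Trans. Inf. Theory* 64, 2018.

[15] M. M. Wolf, D. Pérez-García, G. Giedke. Quantum capacities of bosonic channels. *Phys. Rev. Lett.* 98:130501, 2007.

[16] M. Rosati, A. Mari, V. Giovannetti. Narrow bounds for the quantum capacity of thermal attenuators. *Nat. Commun.* 9:4339, 2018.

[17] Exact quantum capacities of low-noise bosonic Gaussian channels. arXiv:2612.25094, 2026.

[18] D. Gottesman, A. Kitaev, J. Preskill. Encoding a qubit in an oscillator. *Phys. Rev. A* 64:012310, 2001.

[19] G. Zheng, W. He, G. Lee, K. Noh, L. Jiang. Performance and achievable rates of the Gottesman–Kitaev–Preskill code for pure-loss and amplification channels. arXiv:2412.06715.

[20] Achieving coherent information rates for Gaussian-dilatable channels through Gottesman–Kitaev–Preskill codes. arXiv:2612.35859, 2026.

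[21] H. Helson, D. Lowdenslager. Prediction theory and Fourier series in several variables. *Acta Math.* 99, 1958.

[22] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[23] M. Takeoka, S. Guha, M. M. Wilde. The squashed entanglement of a quantum channel. *IEEE Trans. Inf. Theory* 60, 2014.

[24] J. Eisert, M. M. Wolf. Gaussian quantum channels. arXiv:quant-ph/0505151.
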